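# A short convergence proof for a distributed algorithm solving convex inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Jing and Wang proved that continuous-time agents running a "consensus + subgradient" algorithm over a balanced time-varying digraph converge to a common solution of their convex inequalities. In this note, their theorem is derived from one elementary differential inequality, applied twice. Applied at a feasible point, it shows that the total dissipation is finite. Applied at a cluster point of the trajectory, it shows that the trajectory converges. No state-transition matrix, contraction estimate or earlier consensus theorem is used. The same proof shows that the subgradients need not be bounded, the gain need not decay, and the connectivity need not be uniform in time.

**Index Terms:** Multi-agent systems; Convex inequalities; Consensus; Subgradient method.

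## I. Introduction

Many coordination tasks for multi-agent systems (MASs) require the agents to agree on a point satisfying constraints that no single agent knows in full. A common approach adds a local correction to a consensus protocol [1]. It has been applied to linear equations [2], to sums of convex functions [3], and to intersections of convex sets [4], [5].

For convex inequalities, a continuous-time algorithm of this kind was proposed by Lu, Jing and Wang [6]. Their main theorem gives convergence to a common feasible point when the graph is balanced and its $\delta$-graph is strongly connected. The proof starts from a contraction estimate of Martin and Girard [7] and converts it into an exponential bound on the state-transition matrix. It then controls the disagreement by convolution integrals, and finally studies the average state as a perturbed subgradient flow. In [8], the same authors considered a related algorithm with constant gain, again using the transition-matrix bound for time-varying graphs.

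Several neighboring results were obtained by other methods. In [5], [9], unbalanced graphs are allowed, but the local functions are differentiable and the edge weights lie between two positive constants. In [10], the linear consensus protocol was shown to converge on cut-balanced graphs without uniform connectivity, and in [11] this was extended to scalar differential inequalities.

The argument closest to ours is due to Goebel and Sanfelice [12, Theorem 3.1]. They consider switching among finitely many convex subgradient flows, which covers undirected networks. They show that a trajectory cannot repeatedly leave a cluster point, because each departure costs a fixed amount of a Lyapunov function. Their lower bound on this cost uses uniform continuity of the trajectory. In [6], however, the graph is directed and the weights have no upper bound, so there is no a priori bound on the agents' speed.

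In this note, we prove the theorem of [6] in full by showing convergence first and agreement last. The squared distance to a feasible point is a standard Lyapunov function (Fejér monotonicity [13], see also [4], [8]), and its dissipation on balanced graphs goes back to [1]. The principle of trapping a trajectory near a cluster point is the one in [12]. What we add is to give each agent its own reference point. Near a suitable cluster point, the squared distance to it then grows no faster than the dissipation, whatever the size of the weights.

Section II fixes the setting, and Section III contains the theorem and its entire proof. Section IV records the stronger statement that the proof yields. Two examples follow in Section V, and closing comments in Section VI.

**Notation:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $g^+=\max\{g,0\}$. Vectors $x_1,\dots,x_n\in\mathbb R^m$ are stacked as $\mathbf x=(x_1,\dots,x_n)$, and likewise for $\mathbf p$ and $\mathbf y$. Unless indicated otherwise, sums run over $\mathcal V=\{1,\dots,n\}$. The argument $t$ is often omitted.

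## II. Problem formulation

### A. Basic graph theory

The network is described by locally integrable weights $a_{ij}:[0,\infty)\to[0,\infty)$, $i,j\in\mathcal V$. The edge $(j,i)$ is present at time $t$ when $a_{ij}(t)>0$. Given $\delta,T>0$, the *$\delta$-graph* is the fixed digraph on $\mathcal V$ whose edges are the pairs $(j,i)$ with $\int_t^{t+T}a_{ij}(s)\,ds\ge\delta$ for every $t\ge0$. The assumptions are numbered as in [6].

**Assumption 1.** The weights are balanced: $\sum_j a_{ij}(t)=\sum_j a_{ji}(t)$ for all $i$ and $t$.

**Assumption 2.** For some $\delta,T>0$, the $\delta$-graph contains a directed path from each vertex to every other.

### B. Convex inequalities

Agent $i$ holds a convex, hence continuous, function $g_i:\mathbb R^m\to\mathbb R$. Together the agents seek $x\in\mathbb R^m$ with
$$
g_i(x)\le 0,\qquad i\in\mathcal V. \tag{1}
$$
The symbol $\nabla g_i^+(x)$ stands for a subgradient of $g_i^+$ at $x$, that is, a vector satisfying
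$$
\langle\nabla g_i^+(x),\,y-x\rangle\le g_i^+(y)-g_i^+(x)\qquad\text{for all }y\in\mathbb R^m. \tag{2}
$$

**Assumption 3.** System (1) has a solution.

**Assumption 4.** The subgradients $\nabla g_i^+(x)$ are bounded uniformly in $i$ and $x$.

### C. Multi-agent systems for searching feasible solutions

The algorithm of [6] is
$$
\dot x_i(t)=\sum_j a_{ij}(t)\big(x_j(t)-x_i(t)\big)-b(t)\nabla g_i^+(x_i(t)),\qquad i\in\mathcal V, \tag{3}
$$
where the gain $b:[0,\infty)\to(0,\infty)$ is non-increasing, $\int_0^\infty b\,dt=\infty$ and $\int_0^\infty b^2\,dt<\infty$.

A *trajectory* is a locally absolutely continuous function $\mathbf x$ on $[0,\infty)$ that satisfies (3) almost everywhere. The subgradient may be chosen freely at each time. This covers every fixed selection of subgradients as well as the associated differential inclusion.

**Definition 1.** A trajectory *reaches consensus*, with *consensus state* $x^*$, if $x_i(t)\to x^*$ as $t\to\infty$ for all $i$.

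## III. Main result

The following is the main theorem of [6].

**Theorem 1.** *Suppose that Assumptions 1–4 hold. Then every trajectory of (3) reaches consensus, and its consensus state solves (1).*

Along a trajectory, define the dissipation, the constraint violation, and the squared distance to a point $\mathbf p=(p_1,\dots,p_n)$ by
$$
D=\sum_{i,j}a_{ij}\|x_j-x_i\|^2,\qquad Q=\sum_i g_i^+(x_i),\qquad V_{\mathbf p}=\sum_i\|x_i-p_i\|^2 .
$$
All three are non-negative, and $V_{\mathbf p}$ is locally absolutely continuous. We need one lemma, in which the points $p_i$ are allowed to differ.

**Lemma 1.** *Let Assumption 1 hold, and let $g_i(p_i)\le0$ for each $i$. Then, almost everywhere,*
$$
\dot V_{\mathbf p}\le\sum_{i,j}a_{ij}\Big(\|x_j-p_i\|^2-\|x_j-p_j\|^2\Big)-D-2bQ. \tag{4}
$$

*Proof.* Since $g_i^+(p_i)=0$, inequality (2) gives $\langle\nabla g_i^+(x_i),p_i-x_i\rangle\le-g_i^+(x_i)$. Hence, by (3),
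$$
\begin{aligned}
\frac{d}{dt}\|x_i-p_i\|^2&\le\sum_j 2a_{ij}\langle x_i-p_i,\,x_j-x_i\rangle-2b\,g_i^+(x_i)\\
&=\sum_j a_{ij}\Big(\|x_j-p_i\|^2-\|x_i-p_i\|^2-\|x_j-x_i\|^2\Big)-2b\,g_i^+(x_i).
\end{aligned}
$$
Sum over $i$, and note that $\sum_{i,j}a_{ij}\|x_i-p_i\|^2=\sum_{i,j}a_{ij}\|x_j-p_j\|^2$ by Assumption 1. ∎

*Proof of Theorem 1.* We select a cluster point, show that it is the limit, and show that its components coincide.

**Part 1.** Let $z$ solve (1), and apply Lemma 1 at $\mathbf z=(z,\dots,z)$. The double sum in (4) vanishes, so
$$
V_{\mathbf z}(t)+\int_0^t(D+2bQ)\,ds\le V_{\mathbf z}(0)\qquad\text{for all }t\ge0 .
$$
Thus the trajectory is bounded, and
$$
\int_0^\infty D\,dt<\infty,\qquad\int_0^\infty bQ\,dt<\infty. \tag{5}
$$
Since $\int_0^\infty b\,dt=\infty$, we have $\liminf_{t\to\infty}Q(t)=0$. By boundedness, there are times $t_k\to\infty$ such that $Q(t_k)\to0$ and $\mathbf x(t_k)$ converges to some $\mathbf p$. By continuity, $g_i(p_i)\le0$ for each $i$, so Lemma 1 also applies at $\mathbf p$.

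**Part 2.** For each pair $i,j$, the inequality
$$
\|y_j-p_i\|^2-\|y_j-p_j\|^2\le2\|y_j-y_i\|^2 \tag{6}
$$
holds for all $\mathbf y$ in a neighborhood of $\mathbf p$. Indeed, if $p_i=p_j$, the left side is identically zero. If $p_i\ne p_j$, the inequality is strict at $\mathbf y=\mathbf p$, and both sides are continuous.

Choose $r>0$ so that (6) holds for all pairs whenever $\|\mathbf y-\mathbf p\|^2\le r$. When $V_{\mathbf p}(t)\le r$, the double sum in (4) is then at most $2D(t)$. Therefore
$$
\dot V_{\mathbf p}(t)\le D(t)\qquad\text{for almost every }t\text{ with }V_{\mathbf p}(t)\le r. \tag{7}
$$
Let $0<\varepsilon\le r$. By (5) and $V_{\mathbf p}(t_k)\to0$, there is a $k$ with $V_{\mathbf p}(t_k)+\int_{t_k}^\infty D\,dt<\varepsilon$. If $V_{\mathbf p}$ reached $\varepsilon$ after $t_k$, then at the first such time $\tau$, (7) would give
$$
\varepsilon=V_{\mathbf p}(\tau)\le V_{\mathbf p}(t_k)+\int_{t_k}^{\tau}D\,dt<\varepsilon .
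$$
So $V_{\mathbf p}(t)<\varepsilon$ for all $t\ge t_k$. As $\varepsilon$ can be arbitrarily small, $\mathbf x(t)\to\mathbf p$.

**Part 3.** By (5), $\int_0^\infty a_{ij}\|x_j-x_i\|^2dt<\infty$, and by Part 2, $\|x_j-x_i\|\to\|p_j-p_i\|$. Hence
$$
\int_0^\infty a_{ij}\,dt=\infty\quad\Longrightarrow\quad p_i=p_j. \tag{8}
$$
The integral in (8) diverges for every edge $(j,i)$ of the $\delta$-graph. By Assumption 2, all the $p_i$ therefore equal one point $x^*$, and $g_i(x^*)=g_i(p_i)\le0$ for every $i$. ∎

**Remark 1.** Inequality (6) does not involve the weights. This is why $r$ is independent of time and why no bound on the weights is needed.

**Remark 2.** The argument is qualitative and uses Assumption 3 from its first line. It does not reproduce the explicit disagreement bound obtained during the proof in [6]. Nor does it address the infeasible case or the optimization problem, which [6] discusses separately from its main theorem.

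## IV. Convergence under weaker assumptions

The proof above uses only part of the hypotheses. To state what it gives, let $\mathcal G_\infty$ be the undirected graph on $\mathcal V$ in which $i$ and $j$ are adjacent when $\int_0^\infty(a_{ij}+a_{ji})\,dt=\infty$. For the linear protocol, where all $g_i\equiv0$, the role of this graph is known from [10].

**Theorem 2.** *Let Assumption 1 hold, and let the gain in (3) be any locally integrable function $b\ge0$ with $\int_0^\infty b\,dt=\infty$.*

*(i) Under Assumption 3, every trajectory converges. The agents in each connected component of $\mathcal G_\infty$ have a common limit, which satisfies the inequalities of all agents in that component. In particular, if $\mathcal G_\infty$ is connected, every trajectory reaches consensus at a solution of (1).*

*(ii) If $\mathcal G_\infty$ is disconnected, then already for $m=1$ and all $g_i\equiv0$, some trajectory fails to reach consensus.*

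*Proof.* (i) Up to and including (8), the proof of Theorem 1 uses only the present hypotheses. It gives $x_i(t)\to p_i$ with $g_i(p_i)\le0$, and $p_i=p_j$ whenever $i$ and $j$ are adjacent in $\mathcal G_\infty$.

(ii) Put $p_i=1$ on one component of $\mathcal G_\infty$ and $p_i=0$ elsewhere. The function $w=\sum_{i,j:\,p_i\ne p_j}a_{ij}$ is integrable on $[0,\infty)$, so we may fix $t_0$ with $4\int_{t_0}^\infty w\,dt<1/4$. System (3) is now linear, and hence has a solution on $[0,\infty)$ with $\mathbf x(t_0)=\mathbf p$.

While $V_{\mathbf p}\le1$, we have $|x_j-p_i|\le2$ for all $i,j$, and (4) gives $\dot V_{\mathbf p}\le4w$ almost everywhere. As in Part 2, it follows that $V_{\mathbf p}(t)<1/4$ for all $t\ge t_0$. Consensus at a point $x^*$ would instead give $\lim_{t\to\infty}V_{\mathbf p}(t)\ge(x^*)^2+(1-x^*)^2\ge1/2$. ∎

Thus Assumption 4, the monotonicity of $b$ and the condition $\int_0^\infty b^2dt<\infty$ can all be removed from Theorem 1. For instance, a constant gain is admissible.

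## V. Examples

Two explicit trajectories with $m=1$ show that neither the divergence of $\int_0^\infty b\,dt$ nor the balance condition can simply be deleted.

**Example 1.** Let $g_i(x)=x$ for all $i$, and suppose that $\int_0^\infty b\,dt<\infty$. On any graph, the functions $x_i(t)=1+\int_t^\infty b(s)\,ds$ satisfy (3). They converge to the infeasible point $1$.

**Example 2.** Let $n=2$, $g_1\equiv0$, $g_2(x)=x$, and
$$
b(t)=\frac1{t+1},\qquad a_{12}(t)=1,\qquad a_{21}(t)=t+\frac2{t+1}\ge1 .
$$
Every hypothesis of Theorem 1 holds except Assumption 1. Set
$$
x_1(t)=1+\frac1{t+1},\qquad x_2(t)=x_1(t)-\frac1{(t+1)^2}.
$$
Then $x_2\ge1$, so $\nabla g_2^+(x_2)=1$, and
$$
\dot x_1=-\frac1{(t+1)^2}=a_{12}(x_2-x_1),\qquad
\dot x_2=-\frac1{(t+1)^2}+\frac2{(t+1)^3}=a_{21}(x_1-x_2)-b .
$$
Hence this is a trajectory of (3). It reaches consensus at $1$, which violates the inequality of agent 2.

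## VI. Conclusion

The convergence theorem of Lu, Jing and Wang follows from inequality (4), used once at a feasible point and once at a cluster point. Because convergence is established before agreement, no estimate of the consensus rate is required, and connectivity enters only in the last step. The proof also shows that, on balanced graphs, the algorithm solves every feasible system of convex inequalities from every initial state exactly when $\mathcal G_\infty$ is connected. A natural next question is whether an equally short argument covers the cut-balanced graphs of [10].
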